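\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ra}{\mathscr{R}_{aug}}
\newcommand{\Rs}{\mathscr{R}_{sup}}

\begin{document}

\title{In What Sense Are Adversarial Features Provably Better Than Sole Supervision?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rout (2019) asserts that adding an adversarial term to a supervised loss can improve both the empirical risk and the number of iterations: $\Ra\le\Rs$ and $N^*_{aug}\le N^*_{sup}$. These quantities are defined by an infimum and a minimum whose ranges are not specified. First, we show that both inequalities are false if they are read as guarantees for a given discriminator. Second, we prove both when the infimum and minimum range over the permitted training runs. The proof is one set inclusion, namely that every supervised run is also an augmented run. It needs no gradient estimate, linearization, convexity or Lipschitz bound.
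\end{abstract}

\section{Introduction}
Generative adversarial networks~\cite{gan,wgan} are often trained together with a supervised loss, for instance in super resolution~\cite{ledig} and medical image segmentation~\cite{xue}. The success of this combination invites a theoretical comparison with supervision alone.

Rout~\cite[Theorems 4.1 and 4.2]{rout19} proposed such a comparison. From a common initialization near the optimum, the augmented objective is to attain a risk no larger than that of sole supervision, and to reach the optimum in no more iterations. The argument passes through three gradient estimates, a linearization of the network, telescoping sums and a Lipschitz estimate. It obtains a lower bound for each method and then treats these bounds as equalities, which is not justified. A sequel~\cite{rout20} adds assumptions on smoothness and on the discriminator gradient, and compares upper bounds on iteration complexity. We know of no other proof of the original inequalities. This leaves three questions:
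\begin{itemize}
\item Do the inequalities hold for every discriminator allowed by the hypotheses?
\item Do they hold when each method is credited with its best run?
\item How much of the analysis is needed?
\end{itemize}

\subsection{Summary of Contributions}
\begin{itemize}
\item We prove both inequalities of~\cite{rout19} for best runs, in a few lines and for any differentiable generator (Theorems 4.1 and 4.2). This is our reading of the infimum, the minimum and the words ``can be better'' in that paper. The proof covers the bounded-step model that underlies its calculations, and also actual gradient descent.

\item We do not prove the stronger reading, suggested in the introduction of~\cite{rout19}, that a given adversarial run is at least as good as the supervised one. That statement is false, even when the discriminator is exactly optimal (Theorem 3.1).

\item For gradient descent we use one property of the optimal discriminator that~\cite{rout19} also uses but does not list as a hypothesis. We show that it cannot simply be omitted (Theorem 3.2).
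\end{itemize}

The principle behind the proof, that enlarging a set cannot raise an infimum, is standard. Du et al.~\cite{du} point out that an auxiliary gradient can hurt, and switch it off to recover training on the main loss. Our first example combines two known observations: an adversarial loss cannot detect a permutation of the targets~\cite{zhu}, and a discriminator has no incentive to flatten once the distributions agree~\cite{mescheder}. Our second example adds a supervised loss to the Wasserstein version of the Dirac-GAN of~\cite{mescheder}. The proofs of Theorems 4.1 and 4.2 need only the definitions, and can be read directly after Section~\ref{prelim}.

\section{Preliminaries}
\label{prelim}
Let $\E$ denote the average over a finite training set of pairs $(x,y)$. For a generator $f_\theta$ with Jacobian $\mathcal J_\theta(x)$ in $\theta$, a loss $l$ and a discriminator $g$, put
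\[
L(\theta)=\E\,l(f_\theta(x);y),\qquad
R(\theta)=\E\,|l(f_\theta(x);y)|,\qquad
G_g(\theta)=\E\,g(f_\theta(x)).
\]
Sole supervision minimizes $L$, with optimal parameter $\theta^*$. The augmented objective is $L-G_g$. Discriminators belong to a given class of differentiable functions, and $g^*$ minimizes the cost $G_g(\theta)-\E\,g(y)$ in that class. Here $\theta$ may be the current iterate or $\theta^*$; the choice is left open in~\cite{rout19}, and we allow either. We call $g$ \emph{admissible} if $\|g-g^*\|\le\delta$.

\textbf{Assumption 2.1} (the setting of~\cite{rout19}). The following hold at the iterates under consideration.
\begin{itemize}
\item[(a)] The loss $l(\cdot\,;y)$ is convex, continuously differentiable and $K$-Lipschitz.
\item[(b)] $f_\theta$ is differentiable in $\theta$, $\E\|\mathcal J_\theta(x)\|^2\le M^2$ and $\E\|f_\theta(x)-f_{\theta^*}(x)\|\le\epsilon$. The number $\lambda$ bounds the variation of $l'$ over distances at most $\epsilon$.
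\item[(c)] The discriminator in use is admissible.
\item[(d)] $\nabla g^*(f_\theta(x))=0$ for each training input $x$.
\end{itemize}

Property (d) enters~\cite{rout19} in the proof of its Theorem 3.2, where it is attributed to optimality. Arjovsky and Bottou~\cite{ab} establish such a property for the logarithmic discriminator loss when the supports are separated. The norm on discriminators is not specified in~\cite{rout19}. Theorems 4.1 and 4.2 hold for any norm. In the examples we use the norm of~\cite{ab},
\[
\|g\|=\sup_p\big(|g(p)|+\|\nabla g(p)\|\big).
\]

A \emph{run} is a sequence $\theta_0,\dots,\theta_N$ that starts at the common initialization $\theta_0$. We consider two models.

\textbf{Bounded-step runs:} Supervised and augmented runs are the sequences satisfying, respectively,
\begin{equation}\label{bounded}
\|\theta_{n+1}-\theta_n\|\le\lambda M
\qquad\text{and}\qquad
\|\theta_{n+1}-\theta_n\|\le(\lambda+\delta)M .
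\end{equation}
These bounds are all that the calculations in~\cite[Section IV]{rout19} retain about the two algorithms.

\textbf{Gradient runs:} For a step size $\eta>0$, supervised and augmented runs satisfy, respectively,
\begin{align}
\theta_{n+1}&=\theta_n-\eta\nabla L(\theta_n),\label{sup}\\
\theta_{n+1}&=\theta_n-\eta\nabla L(\theta_n)+\eta\nabla G_{g_n}(\theta_n),
\qquad g_n\text{ admissible}.\label{aug}
\end{align}
The discriminator is held fixed when the gradient is taken. In~\cite{rout19}, $\eta=1$.

\section{Motivation}
\label{motiv}
\subsection{An Optimal Discriminator Can Stall Training}
We first explain why the comparison has to be made between best runs.

\textbf{Theorem 3.1} \textit{Let $\epsilon,\delta>0$ and $\eta=1$. There is an instance with a supervised and an augmented gradient run, both satisfying Assumption 2.1, such that the supervised run has zero risk from the first step on, while the augmented run stays forever at $\theta_0$ with positive risk. The discriminator in use is exactly optimal throughout.}

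\textit{Proof.} Put $a=\min\{1,\epsilon,\delta\}/4$ and take the two samples $(1,a)$ and $(-1,-a)$. Let $f_\theta(x)=\theta x$, which is the residual network of~\cite{rout19} with zero residual branches. Let $l(p;y)=H(p-y)$, where $H$ is the Huber function
\[
H(t)=\begin{cases}t^2/2,&|t|\le1,\\ |t|-1/2,&|t|>1.\end{cases}
\]
Then $L(\theta)=R(\theta)=H(\theta-a)$ and $\theta^*=a$. Conditions (a) and (b) hold on $[-a,a]$ with $K=M=1$ and $\lambda=\epsilon$. Start at $\theta_0=-a$. Since $L'(-a)=-2a$ and $L'(a)=0$, the supervised run moves to $a$ and remains there.

At $\theta=\pm a$ the outputs and the labels have the same distribution. The discriminator cost is therefore identically zero, and every discriminator is optimal. Take $g^*=0$, which satisfies (d), and use at every step
\[
g(p)=-\frac{4a^2}{\pi}\cos\frac{\pi p}{2a}.
\]
It is admissible because $\|g\|\le4a^2/\pi+2a\le\delta$. As $g$ is even, $G_g(\theta)=g(\theta)$, so
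\[
G_g'(-a)=-2a=L'(-a).
\]
The two gradients in~\eqref{aug} cancel. Hence the augmented run stays at $-a$, with risk $2a^2$.\hfill$\square$

The augmented run stalls for every $\eta$, so neither tuning the step size nor selecting the best iterate helps. Assuming that both runs reach $\theta^*$ does not help either: if we use $g$ for $k$ steps and then $g^*$, the augmented run needs $k+1$ steps instead of one.

\subsection{The Role of a Flat Optimal Discriminator}
\textbf{Theorem 3.2} \textit{Let $0\le\delta<1$ and $\eta=1$. There is an instance satisfying (a)--(c) in which the supervised gradient run reaches zero risk in one step, while every augmented gradient run has risk at least $(1-\delta)^2/2$ at every step.}

\textit{Proof.} Keep $f_\theta$ and $l$ as above, and take the single sample $(1,0)$. Then $L=R=H$, and (a) and (b) hold on $[-1,1]$ with $K=M=\epsilon=\lambda=1$. From $\theta_0=1$ the supervised run moves to $\theta^*=0$.

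Let the discriminators be the differentiable $1$-Lipschitz functions, with $g^*$ optimal for the current iterate. Suppose $0<|\theta_n|\le1$. Optimality means $g^*(\theta_n)-g^*(0)=-|\theta_n|$. Thus $g^*$ is affine with slope $\pm1$ between $0$ and $\theta_n$, and $|(g^*)'(\theta_n)|=1$. Update~\eqref{aug} reads $\theta_{n+1}=g_n'(\theta_n)$, so $1-\delta\le|\theta_{n+1}|\le1$. The claim follows by induction.\hfill$\square$

Optimality alone therefore does not imply (d), and without (d) even the best augmented gradient run can lose.

\section{The Best Augmented Run Is at Least as Good as the Best Supervised Run}
\label{main}
\subsection{Expected Empirical Risks}
\textbf{Definition 4.1} In either model, let $S_N$ and $A_N$ be the sets of endpoints of supervised and augmented runs with $N$ steps. Set
\[
\Rs=\inf_{\theta_N\in S_N}R(\theta_N),\qquad
\Ra=\inf_{\theta_N\in A_N}R(\theta_N).
\]
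This is~\cite[Definition 4.1]{rout19} with the ranges made explicit. If both infima ranged over all parameters, they would simply be equal.

\textbf{Theorem 4.1} \textit{Under Assumption 2.1, in either model and for every $N$, we have $S_N\subseteq A_N$ and}
\[
\Ra\le\Rs .
\]

\textit{Proof.} We show that every supervised run is an augmented run. For bounded-step runs this holds because $\lambda M\le(\lambda+\delta)M$. For gradient runs, choose the admissible discriminator $g_n=g^*$. By the chain rule and (d),
\[
\nabla G_{g^*}(\theta_n)
=\E\big[\mathcal J_{\theta_n}(x)^{T}\,\nabla g^*(f_{\theta_n}(x))\big]=0,
\]
so~\eqref{aug} reduces to~\eqref{sup}. Hence $S_N\subseteq A_N$, and the infimum of $R$ over $A_N$ is at most its infimum over $S_N$.\hfill$\square$

The bounded-step case uses only $\delta M\ge0$. The gradient case uses only an admissible discriminator whose gradient vanishes at the generated points. The two remarks below are not needed for either theorem.

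\textbf{Remark 4.1} Property (d) can be dropped if admissibility refers to the uniform norm, $\delta>0$, and the class consists of all differentiable functions or of all differentiable $1$-Lipschitz functions. Choose a continuous $b:\mathbb R\to[0,1]$ with $\int b\le\delta$ that equals $1$ at the finitely many values $g^*(f_{\theta_n}(x))$, and put
\[
g_n(p)=g^*(p)-\int_0^{g^*(p)}b(t)\,dt .
\]
Then $|g_n-g^*|\le\delta$ and $\nabla g_n=(1-b\circ g^*)\nabla g^*$. So $g_n$ lies in the class, is admissible, and has zero gradient at the generated points.

\textbf{Remark 4.2} The proof in~\cite{rout19} passes through the identity $\Ra=\Rs-KM^2N\delta$, which is not part of the statement there. This identity is false in both models. In the instance of Theorem 3.1 we have $\Rs=0$ for $N\ge1$, so it would make $\Ra$ negative.

\subsection{Rate of Convergence}
\textbf{Definition 4.2} With the convention $\min\emptyset=\infty$, set
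\[
N^*_{sup}=\min\{N:\theta^*\in S_N\},\qquad
N^*_{aug}=\min\{N:\theta^*\in A_N\}.
\]

\textbf{Theorem 4.2} \textit{Under Assumption 2.1, in either model,}
\[
N^*_{aug}\le N^*_{sup}.
\]

\textit{Proof.} Since $S_N\subseteq A_N$, every $N$ with $\theta^*\in S_N$ also has $\theta^*\in A_N$.\hfill$\square$

For bounded-step runs, $S_N$ and $A_N$ are the closed balls about $\theta_0$ of radii $N\lambda M$ and $N(\lambda+\delta)M$. When $\lambda M>0$, this gives
\[
N^*_{sup}=\left\lceil\frac{\|\theta^*-\theta_0\|}{\lambda M}\right\rceil,\qquad
N^*_{aug}=\left\lceil\frac{\|\theta^*-\theta_0\|}{(\lambda+\delta)M}\right\rceil .
\]
Up to rounding, these are the values given in the proof of~\cite[Theorem 4.2]{rout19}, which supports our reading of the definitions.

Both inequalities can be strict for gradient runs. Take the instance of Theorem 3.1 with $\eta=1/2$ and with $g^*=0$, which is optimal for $\theta^*$. The supervised iterates $\theta_n=a-2^{1-n}a$ never reach $a$. One augmented step with the admissible discriminator $-g$ gives $\theta_1=-a+\frac12(2a+2a)=a$, and using $g^*$ afterwards keeps the run there. Thus $\Ra=0<\Rs$ for every $N\ge1$, and $N^*_{aug}=1<\infty=N^*_{sup}$.

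\section{Conclusion}
As statements about best runs, both inequalities of~\cite{rout19} follow from the inclusion of supervised runs among augmented runs, and both can be strict. They do not extend to every run. In our example $g$ halts training and $-g$ finishes it in one step, although the two are equally close to $g^*$. A guarantee for a particular run therefore needs further information, such as the direction of the adversarial gradient.

\end{document}
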